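# Approximate Sliced-Wasserstein Distance with Learned Features: A Kantorovich–Rubinstein Theorem of Order 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadjahi et al. approximate the Sliced-Wasserstein distance (SW) by a formula that involves only means and total variances, and they train generative models by applying it to learned features. We ask what this formula measures when the features are the best 1-Lipschitz ones. With means alone, the answer would be the Wasserstein distance of order 1. We show that the variance raises the order to 2. If one distribution is log-concave and the other is arbitrary, the optimized formula $\mathbf D$ satisfies
$$\mathbf D\le \mathbf W_2\le 100\,\mathbf D\sqrt{\log(e+R/\mathbf D)}$$
in every dimension, where $R^2$ is the Poincaré constant of the log-concave distribution. One scalar feature is enough, and the logarithmic factor is optimal. The bound extends to bi-Lipschitz generators. In contrast, weakly dependent features, for which the formula was designed, detect asymptotically no more than $\mathbf W_1$.

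## 1 Introduction

Wasserstein distances are natural losses for generative modeling, but they are expensive to evaluate. The Sliced-Wasserstein distance [1] lowers the cost by averaging over one-dimensional projections. Nadjahi et al. [2] remove the projections too. For high-dimensional data with weakly dependent coordinates, they prove that $\mathbf{SW}_2$ is close to a quantity $\widehat{\mathbf{SW}}_2$ that depends only on the mean and the total variance of each distribution.

Following [3], their generative model applies this loss to the features of a discriminator, which they regularize to encourage weak dependence. It performs about as well as its Monte Carlo counterpart [2, Table 1]. Their theory concerns one fixed pair of distributions, whereas a discriminator adapts to the pair. This suggests a question that, to our knowledge, has not been asked: *which distance does $\widehat{\mathbf{SW}}_2$ compute through the best features, and how much is lost by using it in place of $\mathbf{SW}_2$?* The features must be normalized for this to make sense, and we take them to be 1-Lipschitz.

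Matching the means of Lipschitz features gives $\mathbf W_1$, by the Kantorovich–Rubinstein theorem [4], on which the Wasserstein GAN [5] is based. Matching covariances as well was proposed in [6]. The usual comparisons with weaker distances lose a power. On bounded sets, $\mathbf W_1$ controls $\mathbf W_2$ with exponent $1/2$, and the second-order Zolotarev distance does so with the same exponent [7]. Linear slices control $\mathbf W_1$ with optimal exponent $1/d$ [8]. Nonlinear Lipschitz slices that are exact for a given pair are studied in [9], using the whole law of the feature. Linear bounds on $\mathbf W_2$ are available in terms of negative Sobolev or Besov norms [10, 11], but these norms can be infinite when one of the measures is empirical.

In this paper, we show that the mean and variance of a single Lipschitz feature control $\mathbf W_2$ with exponent 1, up to the square root of a logarithm. The numerical constant does not depend on the dimension, and only one of the two distributions has to be regular. We also prove a matching lower bound at every scale.

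The proof has three steps. We first move the arbitrary distribution to one with a bounded density with respect to the regular one, by partial transport in the style of [12]. We then bound $\mathbf W_2$ by the space-time $L^2$ norm of a heat flow, as in [10, 13]. The new step is to bound the *weak* $L^2$ norm of this flow by $\mathbf D$. For this, we deduce from Hamilton's gradient estimate [14, 15] that the expected time spent by a diffusion in any space-time set has a Lipschitz square root. That square root is our feature. Semigroups and weak-type estimates were combined earlier by Ledoux [16] to prove Sobolev inequalities.

## 2 Background

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, $\psi_\sharp\mu$ for the push-forward of $\mu$ by $\psi$, and $\|f\|_\mu$ for the norm of $f$ in $L^2(\mu)$. The set of 1-Lipschitz maps from $\mathbb R^d$ to $\mathbb R^k$, for the Euclidean norms, is denoted by $\mathrm{Lip}_k$.

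### 2.1 Optimal transport distances

For $p\in\{1,2\}$, $\mathbf W_p^p(\mu,\nu)$ is the infimum of $\mathbb E\|X-Y\|^p$ over all couplings $(X,Y)$ of $\mu$ and $\nu$. The Kantorovich–Rubinstein theorem states that
$$\mathbf W_1(\mu,\nu)=\sup_{f\in\mathrm{Lip}_1}\Big|\int f\,\mathrm d\mu-\int f\,\mathrm d\nu\Big|.\tag{1}$$
For $\xi,\xi'\in\mathcal P_2(\mathbb R^k)$, $\mathbf{SW}_2^2(\xi,\xi')$ is the average of $\mathbf W_2^2(\theta^\star_\sharp\xi,\theta^\star_\sharp\xi')$ over uniform unit vectors $\theta$, where $\theta^\star(x)=\langle\theta,x\rangle$. Projecting an optimal coupling gives $\sqrt k\,\mathbf{SW}_2\le\mathbf W_2$.

### 2.2 The deterministic approximation

Let $\mathbf m_\xi$ be the mean of $\xi$ and $s_\xi^2=\int\|x-\mathbf m_\xi\|^2\,\mathrm d\xi(x)$. The approximation of [2] is
$$\widehat{\mathbf{SW}}_2^2(\xi,\xi')=k^{-1}\big\{\|\mathbf m_\xi-\mathbf m_{\xi'}\|^2+(s_\xi-s_{\xi'})^2\big\}.\tag{2}$$
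Its error vanishes as $k\to\infty$ when the centered coordinates $(Y_j)$ of each distribution are *fourth-order weakly dependent* [2, Definition 1 and Corollary 1]. This means that they are identically distributed and satisfy
$$|\mathrm{Cov}(Y_i,Y_j)|\le K\rho(|i-j|),\qquad |\mathrm{Cov}(Y_i^2,Y_j^2)|\le K\rho(|i-j|),\tag{3}$$
with $\rho$ nonincreasing and $\sum_{n\ge0}\rho(n)\le\rho_\infty<\infty$.

## 3 Approximate Sliced-Wasserstein distance based on Lipschitz features

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, we optimize the approximate and the exact loss over $k$ features:
$$\mathbf D_k(\mu,\nu)=\sup_{\psi\in\mathrm{Lip}_k}\sqrt k\,\widehat{\mathbf{SW}}_2(\psi_\sharp\mu,\psi_\sharp\nu),\qquad \mathbf S_k(\mu,\nu)=\sup_{\psi\in\mathrm{Lip}_k}\sqrt k\,\mathbf{SW}_2(\psi_\sharp\mu,\psi_\sharp\nu).$$
The factor $\sqrt k$ makes both equal to $\|x-y\|$ between Dirac masses at $x$ and $y$. We omit the arguments when they are $(\mu,\nu)$. All proofs are in the appendix.

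### 3.1 Reduction to one feature

Our first result shows that the number of features is irrelevant for the approximate loss.

**Proposition 1.** *For every $k\ge1$, $\mathbf D_k$ is equal to*
$$\mathbf D(\mu,\nu):=\sup_{f\in\mathrm{Lip}_1}\big|\,\|f\|_\mu-\|f\|_\nu\big|.\tag{4}$$
*Moreover, $\mathbf D$ is a metric on $\mathcal P_2(\mathbb R^d)$, and $\mathbf W_1\le\mathbf D\le\mathbf S_k\le\mathbf W_2$.*

The inequality $\mathbf D\le\mathbf W_2$ is a version of Gelbrich's moment bound [17]. Formula (4) is (1) with $L^2$ norms in place of integrals. It remains to locate $\mathbf D$ between $\mathbf W_1$ and $\mathbf W_2$.

### 3.2 Comparison with the Wasserstein distance of order 2

**Definition 1.** Let $R>0$ and $\kappa\ge0$. A measure $\nu\in\mathcal P_2(\mathbb R^d)$ satisfies the *Poincaré inequality with constant $R^2$* if $\mathrm{Var}_\nu(g)\le R^2\int\|\nabla g\|^2\,\mathrm d\nu$ for all $C^1$ functions $g$. It is *$(\kappa,R)$-regular* if, in addition, it has a density $e^{-V}$, where $V:\mathbb R^d\to(-\infty,+\infty]$ and $V+\kappa\|\cdot\|^2/2$ is convex.

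Every log-concave density is $(0,R)$-regular, with $R$ at most a universal multiple of $s_\nu$ [18]. The standard Gaussian and the uniform distribution on $[0,1]^d$ are $(0,1)$-regular for every $d$. Taking $\kappa>0$ allows multimodal distributions.

At distances much larger than $R$, the Poincaré inequality alone identifies $\mathbf D$ with $\mathbf W_2$.

**Theorem 1.** *If $\nu$ satisfies the Poincaré inequality with constant $R^2$, then for every $\mu\in\mathcal P_2(\mathbb R^d)$,*
$$\mathbf D\le\mathbf W_2\le\mathbf D+\tfrac52R^{2/3}\,\mathbf D^{1/3}.$$

The relative error $1-\mathbf D/\mathbf W_2$ is therefore at most $\frac52(R/\mathbf W_2)^{2/3}$. This says little when $\mu$ is close to $\nu$, as it should be at the end of training. Our main result covers all scales.

**Theorem 2.** *If $\nu$ is $(\kappa,R)$-regular, then for every $\mu\in\mathcal P_2(\mathbb R^d)$,*
$$\mathbf W_2\le100\,\sqrt{1+\kappa R^2}\;\mathbf D\,\sqrt{\log(e+R/\mathbf D)}.\tag{5}$$
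*More generally, suppose that $\alpha\pi\le\nu\le\beta\pi$ for a $(\kappa,R)$-regular $\pi$ and constants $\alpha,\beta>0$. Then (5) holds with $100$ replaced by $100\sqrt{\beta/\alpha}$ and $R/\mathbf D$ replaced by $\sqrt\beta R/\mathbf D$.*

The right-hand side is read as zero when $\mathbf D=0$. The second statement covers all densities that are bounded above and below on a convex body, with no smoothness assumption. Since $\mathbf S_k\le\mathbf W_2$, the approximate loss on one feature is within the factor in (5) of the exact loss on any number of features.

### 3.3 Optimality and the effect of weak dependence

The logarithm in (5) is necessary. It is also exactly the worst-case price of replacing $\mathbf{SW}_2$ by $\widehat{\mathbf{SW}}_2$.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\nu$ be the standard Gaussian on $\mathbb R^d$ or the uniform distribution on $[0,1]^d$. For all $d,k\ge1$ and $\varepsilon>0$,*
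$$c\,\varepsilon\sqrt{\log(e+1/\varepsilon)}\le\sup_{\mu:\,\mathbf D\le\varepsilon}\mathbf S_k\le\sup_{\mu:\,\mathbf D\le\varepsilon}\mathbf W_2\le100\,\varepsilon\sqrt{\log(e+1/\varepsilon)}.$$

None of these results requires (2) to be accurate for the selected features. In fact, the condition under which its accuracy was proved removes the gain over $\mathbf W_1$.

**Proposition 2.** *Let $\psi\in\mathrm{Lip}_k$. Suppose that the centered coordinates of both $\psi_\sharp\mu$ and $\psi_\sharp\nu$ satisfy (3) with $K\rho_\infty\le A$, and have variance at least $v>0$. Then*
$$\sqrt k\,\widehat{\mathbf{SW}}_2(\psi_\sharp\mu,\psi_\sharp\nu)\le\mathbf W_1(\mu,\nu)+A\,(2v^{-3/2}+8v^{-1/2})\,k^{-1/2}.$$

## 4 Examples

**Synthetic examples.** We first compare the distances in cases that can be computed by hand.

1) *Rare outliers.* Let $\nu=\mathrm N(0,\mathbf I_d)$ and $\mu=(1-q)\nu+q\,\mathrm N(te_1,\mathbf I_d)$, with $q=3/t^2$ and $t$ large. Then $\mathbf W_1\le3/t$ tends to zero. The feature $f(x)=x_1$ gives $1\le\mathbf D\le\mathbf W_2\le\sqrt3$.

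2) *Local collapse.* Let $\nu$ be uniform on $[0,1]^d$. Obtain $\mu$ by collapsing a ball in the cube, of radius $r$ and mass $q$, to its center $x_0$. Then $\mathbf W_1\le rq$ and $\mathbf W_2\le r\sqrt q$. For $f(x)=(r-\|x-x_0\|)_+$, we have $\|f\|_\mu^2=qr^2$ and $\|f\|_\nu^2=2qr^2/\{(d+1)(d+2)\}$. Hence $\mathbf D\ge0.4\,r\sqrt q$.

3) *Autoregressive data.* Let $\nu$ be the law of $d$ steps of a stationary Gaussian AR(1) process with coefficient $a\in[0,1)$ and unit noise, as in [2]. Its covariance has norm at most $(1-a)^{-2}$, so we can take $R=(1-a)^{-1}$. By Theorem 1, $\mathbf D/\mathbf W_2=1-\mathcal O(d^{-1/3})$ whenever $\mathbf W_2$ is of order $\sqrt d$.

4) *Two atoms.* Let $\nu=(\delta_0+\delta_1)/2$ and $\mu=\nu+q(\delta_0-\delta_1)$, with $0<q\le1/2$. Then $\mathbf S_k=\mathbf W_2=\sqrt q$. For $f\in\mathrm{Lip}_1$, we have $|f(0)^2-f(1)^2|\le2\|f\|_\nu$, so $\mathbf D\le2q$. Some assumption on one of the two distributions is therefore necessary.

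**Generative models.** In the setting of [2], a generator $G$ transforms a Gaussian or uniform latent variable. We can place the regularity assumption on the model and leave the data arbitrary.

**Corollary 1.** *Let $\pi$ be the standard Gaussian on $\mathbb R^m$ or the uniform distribution on $[0,1]^m$. Let $G:\mathbb R^m\to\mathbb R^d$ be $\Lambda$-Lipschitz and $\nu=G_\sharp\pi$. For every $\mu\in\mathcal P_2(\mathbb R^d)$, we have $\mathbf W_2\le\mathbf D+\frac52\Lambda^{2/3}\mathbf D^{1/3}$. If also $\|G(z)-G(z')\|\ge\ell\|z-z'\|$ on the support of $\pi$, with $\ell>0$, then*
$$\mathbf W_2\le250\,(\Lambda/\ell)\,\mathbf D\sqrt{\log(e+\ell/\mathbf D)}.$$

Here $\mu$ may be an empirical measure whose points lie outside the range of $G$. Neither $m$ nor $d$ enters the bounds.

## 5 Conclusion

Through the best Lipschitz features, the deterministic approximation of SW computes $\mathbf W_2$ up to an optimal factor, the square root of a logarithm, as soon as one distribution is regular. Restricting the features to be weakly dependent makes the approximation accurate, but asymptotically limits the loss to $\mathbf W_1$.

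These results concern an ideal discriminator. The network in [2] is trained with a separate objective and has no Lipschitz constraint, so our bounds are not a guarantee for that algorithm, and we report no experiments. Since $\mathbf D\ge\mathbf W_1$, estimating a distribution in $\mathbf D$ also suffers from the curse of dimensionality. Restricted classes of discriminators, and the sharp logarithmic factor for the $L^p$ version of (4), are left open.

## A Duality and gradient estimates

We state the three results from the literature on which the proofs rest.

**Theorem S1** ([4, Theorem 5.10]). *Let $\xi,\xi'$ be finite measures of equal mass on Polish spaces, and let $c\ge0$ be a continuous cost. The minimal transport cost is attained. It equals the supremum of $\int\varphi\,\mathrm d\xi-\int\zeta\,\mathrm d\xi'$ over bounded continuous functions with $\varphi(x)-\zeta(y)\le c(x,y)$.*

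**Theorem S2** ([10, Theorem 1]). *For probability measures $\mu,\nu$ on $\mathbb R^d$,*
$$\mathbf W_2(\mu,\nu)\le2\sup\Big\{\int g\,\mathrm d(\mu-\nu):\ g\in C^1,\ \int\|\nabla g\|^2\,\mathrm d\nu\le1\Big\}.$$

Let $\pi=e^{-V}\mathrm dx$ be a probability measure, where $V$ is smooth with bounded Hessian and $\nabla^2V\succeq-\kappa\mathbf I_d$. Let $(P_t)$ be the Markov semigroup generated by $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. It is symmetric on $L^2(\pi)$, preserves $\pi$, and maps bounded Borel functions to smooth ones for $t>0$.

**Theorem S3** ([14], [15, Theorem 5.5.2]). *In this setting, for every Borel $b:\mathbb R^d\to[0,1]$ and $t>0$,*
$$\|\nabla P_tb\|^2\le\frac{1+2\kappa t}{t}\,(P_tb)^2\log\frac1{P_tb}.$$

This is the reverse local logarithmic Sobolev inequality of [15], combined with $b\log b\le0$ and $(1-e^{-2\kappa t})/(2\kappa)\ge t/(1+2\kappa t)$.

## B Postponed proofs for Section 3

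### B.1 Proof of Proposition 1

For $\xi\in\mathcal P_2(\mathbb R^k)$ and $z\in\mathbb R^k$, set
$$a_\xi=(\mathbf m_\xi,s_\xi)\in\mathbb R^k\times[0,\infty),\qquad r_\xi(z)=\Big(\int\|x-z\|^2\,\mathrm d\xi(x)\Big)^{1/2}=\|a_\xi-(z,0)\|.$$
We claim that
$$\sqrt k\,\widehat{\mathbf{SW}}_2(\xi,\xi')=\|a_\xi-a_{\xi'}\|=\sup_z|r_\xi(z)-r_{\xi'}(z)|.\tag{S1}$$
The supremum is at most $\|a_\xi-a_{\xi'}\|$ by the triangle inequality. If $s_\xi\ne s_{\xi'}$, the line through $a_\xi$ and $a_{\xi'}$ contains a point $(z,0)$ that is not strictly between them, and equality holds at this $z$. If $s_\xi=s_{\xi'}$, equality is reached in the limit along $z=\mathbf m_\xi+t(\mathbf m_\xi-\mathbf m_{\xi'})$ as $t\to\infty$.

For $\psi\in\mathrm{Lip}_k$, the function $\|\psi-z\|$ belongs to $\mathrm{Lip}_1$, so (S1) gives $\mathbf D_k\le\mathbf D$. Taking $\psi=(f,0,\dots,0)$ and $z=0$ gives the reverse inequality.

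Since $r_\xi(z)=\sqrt k\,\mathbf{SW}_2(\xi,\delta_z)$, (S1) and the triangle inequality give $\widehat{\mathbf{SW}}_2\le\mathbf{SW}_2$. Hence $\mathbf D\le\mathbf S_k$. Maps in $\mathrm{Lip}_k$ do not increase $\mathbf W_2$, so $\mathbf S_k\le\mathbf W_2$. Finally, $\mathbf W_1\le\mathbf D_1$ by (1) and (2). Thus $\mathbf D$ separates points, and the other metric axioms are clear from (4). ∎

### B.2 Proof of Theorem 1

The following lemma needs no regularity.

**Lemma S1.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\lambda>1$. There is a probability measure $\tilde\mu\le\lambda\nu$ such that*
$$\mathbf W_2^2(\mu,\tilde\mu)\le\frac{\lambda}{\lambda-1}\,\mathbf D^2(\mu,\nu).$$

*Proof.* Add an isolated point $*$ to $\mathbb R^d$. Transport $\mu+(\lambda-1)\delta_*$ to $\lambda\nu$, with cost $\|x-y\|^2$ from $x\in\mathbb R^d$ and cost zero from $*$. Restricted to $x\neq *$, an optimal plan couples $\mu$ with a probability measure $\tilde\mu\le\lambda\nu$. It suffices to bound the optimal cost.

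Let $(\varphi,\zeta)$ be admissible in Theorem S1. Subtracting the same constant from both functions, we may assume that $\varphi(*)=0$. Then $\zeta\ge0$. The function
$$f(x)=\inf_y\big(\zeta(y)+\|x-y\|^2\big)^{1/2}$$
is an infimum of 1-Lipschitz functions, so it belongs to $\mathrm{Lip}_1$. It satisfies $\varphi\le f^2\le\zeta$ on $\mathbb R^d$. The dual objective is therefore at most
$$\|f\|_\mu^2-\lambda\|f\|_\nu^2\le\sup_{F\ge0}\big\{(F+\mathbf D)^2-\lambda F^2\big\}=\frac{\lambda}{\lambda-1}\mathbf D^2.\qquad∎$$

*Proof of Theorem 1.* We may assume that $\mathbf D>0$. Apply Lemma S1 with $\lambda=1+x$, where $x>0$, and let $h=\mathrm d\tilde\mu/\mathrm d\nu-1$. Then $\int h\,\mathrm d\nu=0$ and $\|h\|_\nu^2\le\lambda-1=x$. By the Cauchy–Schwarz and Poincaré inequalities, the supremum in Theorem S2 for $(\tilde\mu,\nu)$ is at most $R\sqrt x$. Hence
$$\mathbf W_2(\mu,\nu)\le\mathbf D\sqrt{1+1/x}+2R\sqrt x\le\mathbf D+\frac{\mathbf D}{2x}+2R\sqrt x.$$
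Take $x=(\mathbf D/R)^{2/3}$. ∎

### B.3 Proof of Theorem 2

We begin by constructing the features.

**Lemma S2.** *In the setting of Theorem S3, let $T>0$ satisfy $2\kappa T\le1$. Let $(t,x)\mapsto b_t(x)\in[0,1]$ be Borel, and set $u=\int_0^TP_tb_t\,\mathrm dt$. Then $\sqrt u$ is 2-Lipschitz.*

*Proof.* Write $w_t=P_tb_t$. Since $\sqrt w\log(1/w)\le2/e$ on $[0,1]$, Theorem S3 gives, for $t\le T$,
$$\|\nabla w_t\|\le\frac2{\sqrt e}\,t^{-1/2}w_t^{3/4}\le\frac43\,t^{-1/2}w_t^{3/4}.$$
By dominated convergence, $u$ is $C^1$ and can be differentiated under the integral. Fix $x$ and $\tau>0$. Using $w_t\le1$ for $t\le\tau$ and Hölder's inequality for $t>\tau$, we get
$$\int_0^Tt^{-1/2}w_t(x)^{3/4}\,\mathrm dt\le2\sqrt\tau+u(x)^{3/4}\Big(\int_\tau^\infty t^{-2}\,\mathrm dt\Big)^{1/4}=2\sqrt\tau+u(x)^{3/4}\tau^{-1/4}.$$
Letting $\tau\downarrow u(x)$ yields $\|\nabla u\|\le4\sqrt u$. Thus $\sqrt{u+\eta}$ is 2-Lipschitz for every $\eta>0$, and we let $\eta\to0$. ∎

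*Proof of Theorem 2.* We prove the general statement, in which necessarily $\alpha\le1\le\beta$.

*Step 1: smoothing.* Convolve both $\pi$ and $\nu$ with $\mathrm N(0,\eta\mathbf I_d)$, where $\kappa\eta<1$. This preserves $\alpha\pi\le\nu\le\beta\pi$. The new $\pi$ has Poincaré constant at most $R^2+\eta$, because these constants are subadditive under convolution. Its potential $V_\eta$ is smooth and satisfies
$$-\kappa_\eta\mathbf I_d\preceq\nabla^2V_\eta\preceq\eta^{-1}\mathbf I_d,\qquad\kappa_\eta=\frac{\kappa}{1-\kappa\eta}.$$
The upper bound holds for every Gaussian convolution. The lower bound follows from Prékopa's theorem that marginals of log-concave functions are log-concave, since the quadratic form $\eta^{-1}\|x-y\|^2-\kappa\|y\|^2+\kappa_\eta\|x\|^2$ is nonnegative.

As $\eta\to0$, the smoothed $\nu$ converges in $\mathbf W_2$, hence in $\mathbf D$, so both sides of the desired inequality converge. We may therefore assume that $\pi$ is as in Theorem S3. We may also assume that $\mathbf D=\mathbf D(\mu,\nu)>0$.

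*Step 2: reduction to a bounded density.* Lemma S1 gives $\tilde\mu\le2\nu$ with $\mathbf W_2(\mu,\tilde\mu)\le\sqrt2\,\mathbf D$. By Proposition 1, $\mathbf D(\tilde\mu,\nu)\le(1+\sqrt2)\mathbf D$. For $f\in\mathrm{Lip}_1$, it follows that
$$\Big|\int f^2\,\mathrm d(\tilde\mu-\nu)\Big|\le\mathbf D(\tilde\mu,\nu)\big(\|f\|_{\tilde\mu}+\|f\|_\nu\big)\le(1+\sqrt2)^2\,\mathbf D\,\|f\|_\nu\le6\sqrt\beta\,\mathbf D\,\|f\|_\pi.$$
Write $\tilde\mu-\nu=\beta h\pi$, so that $|h|\le1$ and $\int h\,\mathrm d\pi=0$. Put $\varepsilon=\mathbf D/\sqrt\beta$. Taking $f=\sqrt u/2$, we obtain
$$\Big|\int uh\,\mathrm d\pi\Big|\le12\,\varepsilon\Big(\int u\,\mathrm d\pi\Big)^{1/2}\quad\text{whenever }u\ge0\text{ and }\sqrt u\text{ is 2-Lipschitz}.\tag{S2}$$

*Step 3: a weak $L^2$ bound.* Let $T=R^2/\{2(1+\kappa R^2)\}$, so that $2\kappa T\le1$ and $T\le R^2$. For $\delta>0$, define
$$M_\pm(\delta)=\int_0^T\pi(\pm P_th>\delta)\,\mathrm dt.$$
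Apply Lemma S2 with $b_t=\mathbf 1\{P_th>\delta\}$. By invariance and symmetry of the semigroup,
$$\int u\,\mathrm d\pi=M_+(\delta),\qquad\int uh\,\mathrm d\pi=\int_0^T\!\!\int b_t\,P_th\,\mathrm d\pi\,\mathrm dt\ge\delta M_+(\delta).$$
Then (S2) gives $M_+(\delta)\le144\,\varepsilon^2/\delta^2$. The same argument applies to $-h$, so
$$M_+(\delta)+M_-(\delta)\le\min\{T,\ 288\,\varepsilon^2/\delta^2\}.$$
Since $|P_th|\le1$, only levels $\delta\le1$ contribute to the $L^2$ norm. Splitting at $\delta_0=(e+R/\varepsilon)^{-1}$, we find
$$\int_0^T\|P_th\|_\pi^2\,\mathrm dt=\int_0^12\delta\,(M_++M_-)(\delta)\,\mathrm d\delta\le T\delta_0^2+576\,\varepsilon^2\log\frac1{\delta_0}\le577\,\varepsilon^2\log(e+R/\varepsilon).\tag{S3}$$

*Step 4: back to transport.* By the Poincaré inequality, the spectrum of $-\mathcal L$ on mean-zero functions lies in $[R^{-2},\infty)$. Let $N^2=\int h\,(-\mathcal L)^{-1}h\,\mathrm d\pi$. The spectral theorem, and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, give
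$$\int_0^T\|P_th\|_\pi^2\,\mathrm dt\ge\frac{1-e^{-2T/R^2}}2\,N^2\ge\frac{N^2}{4(1+\kappa R^2)}.\tag{S4}$$
For a test function $g$ in Theorem S2,
$$\int g\,\mathrm d(\tilde\mu-\nu)=\beta\int gh\,\mathrm d\pi\le\beta N\Big(\int\|\nabla g\|^2\,\mathrm d\pi\Big)^{1/2}\le\beta\alpha^{-1/2}N.$$
Hence $\mathbf W_2(\tilde\mu,\nu)\le2\beta\alpha^{-1/2}N$. Combining this with (S3) and (S4),
$$\mathbf W_2(\mu,\nu)\le\sqrt2\,\mathbf D+4\sqrt{577}\,\sqrt{(\beta/\alpha)(1+\kappa R^2)}\;\mathbf D\sqrt{\log(e+\sqrt\beta R/\mathbf D)}.$$
The result follows because $\sqrt2+4\sqrt{577}<100$. ∎

### B.4 Proof of Theorem 3

The two upper bounds follow from Proposition 1 and Theorem 2, since $x\mapsto x^2\log(e+1/x)$ is increasing.

For the lower bound, write $\nu=\nu_1\otimes\nu'$, where $\nu_1$ is the first marginal, and consider $\mu=\mu_1\otimes\nu'$. If $f\in\mathrm{Lip}_1$, then $x_1\mapsto\|f(x_1,\cdot)\|_{\nu'}$ is 1-Lipschitz. This observation and the feature map $\psi(x)=(x_1,0,\dots,0)$ give, respectively,
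$$\mathbf D(\mu,\nu)\le\mathbf D(\mu_1,\nu_1),\qquad\mathbf S_k(\mu,\nu)\ge\mathbf W_2(\mu_1,\nu_1).$$
If $\varepsilon>1/8$, it suffices to let $\mu_1$ be the translate of $\nu_1$ by $\varepsilon$.

Suppose that $\varepsilon\le1/8$, and put $J=\lfloor\log_8(1/\varepsilon)\rfloor\ge1$ and $\eta=\varepsilon/12$. Let $\chi_j$ equal $1$ on the left half of $I_j=[4^{-j},2\cdot4^{-j})$, $-1$ on its right half, and $0$ elsewhere. Define
$$\mu_1=\nu_1+\eta\sum_{j=1}^J8^j\chi_j(x)\,\mathrm dx.$$
The density of $\nu_1$ is at most $1$ everywhere and at least $1/5$ on $[0,1]$. The intervals $I_j$ are disjoint and $\eta8^J\le1/12$. So $\mu_1$ is a probability measure with density at least $1/10$ on $[0,1]$.

*Upper bound on $\mathbf D$.* Let $f$ be 1-Lipschitz on $\mathbb R$. Set $F^2=\int_0^1f^2\,\mathrm dx$ and $B=\max_{[0,1]}|f|$. If $F=0$, then $\|f\|_{\mu_1}=\|f\|_{\nu_1}$, so assume that $F>0$. We have $|f|\ge B/2$ on a subinterval of $[0,1]$ of length $\min(B,1)/2$, which gives $B\le2F^{2/3}+3F$.

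Pairing the two halves of $I_j$ by translation shows that
$$\Big|\int f^2\chi_j\,\mathrm dx\Big|\le\min\{F^2,\ 16^{-j}B/2\}.$$
Consequently,
$$\frac1F\sum_{j=1}^J8^j\Big|\int f^2\chi_j\,\mathrm dx\Big|\le\sum_{j\ge1}\Big[\min\big\{8^jF,\ (8^jF)^{-1/3}\big\}+\frac32\,2^{-j}\Big]\le\frac87+2+\frac32<5.$$
Since $\|f\|_{\nu_1}\ge F/\sqrt5$, we conclude that
$$\big|\|f\|_{\mu_1}-\|f\|_{\nu_1}\big|\le\frac{\big|\int f^2\,\mathrm d(\mu_1-\nu_1)\big|}{\|f\|_{\nu_1}}\le5\sqrt5\,\eta\le\varepsilon.$$

*Lower bound on $\mathbf W_2$.* Let $H_\mu,H_\nu$ be the distribution functions of $\mu_1,\nu_1$. The optimal map $S$ from $\mu_1$ to $\nu_1$ satisfies $H_\nu\circ S=H_\mu$. As $H_\nu$ is 1-Lipschitz, $|S(x)-x|\ge|H_\mu(x)-H_\nu(x)|$. On $I_j$, the difference $H_\mu-H_\nu$ is a tent function of height $\eta2^{j-1}$, whose square has integral $\eta^2/12$. Therefore
$$\mathbf W_2^2(\mu_1,\nu_1)\ge J\eta^2/120.$$
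For $\varepsilon\le1/8$, $J$ is at least a universal multiple of $\log(e+1/\varepsilon)$, which completes the proof. ∎

### B.5 Proof of Proposition 2

Let $Y$ be the centered feature vector under either distribution. By (3), $\mathrm{Var}(\|Y\|^2)\le2Ak$, and the covariance matrix of $Y$ has norm at most $2A$. For $z\in\mathbb R^k$, put $U=\|Y-z\|$ and $r^2=\mathbb E[U^2]\ge kv+\|z\|^2$. Then
$$\mathrm{Var}(U^2)\le2\,\mathrm{Var}(\|Y\|^2)+8\,\mathrm{Var}\langle z,Y\rangle\le4Ak+16A\|z\|^2.$$
Since $|U-r|\le|U^2-r^2|/r$, it follows that
$$0\le r-\mathbb E[U]=\frac{\mathbb E[(U-r)^2]}{2r}\le\frac{\mathrm{Var}(U^2)}{2r^3}\le A\,(2v^{-3/2}+8v^{-1/2})\,k^{-1/2}.$$
This bound is uniform in $z$. Thus, under both $\mu$ and $\nu$, the $L^2$ norm of every function $\|\psi-z\|$ exceeds its mean by a nonnegative amount no larger than the right-hand side. The two means differ by at most $\mathbf W_1(\mu,\nu)$, by (1). We conclude with (S1). ∎

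## C Proof of Corollary 1

Applying the Poincaré inequality of $\pi$ to the locally Lipschitz functions $g\circ G$ shows that $\nu$ satisfies the Poincaré inequality with constant $\Lambda^2$. The first claim follows from Theorem 1.

For the second claim, Lemma S1 gives $\tilde\mu\le2\nu$ with $\mathbf W_2(\mu,\tilde\mu)\le\sqrt2\,\mathbf D$, and hence $\mathbf D(\tilde\mu,\nu)\le(1+\sqrt2)\mathbf D$. The map $G$ is a homeomorphism from the support of $\pi$ onto a closed set, so $\tilde\mu=G_\sharp\tilde\pi$ for some probability measure $\tilde\pi\le2\pi$.

If $f$ is 1-Lipschitz on $\mathbb R^m$, then $\ell f\circ G^{-1}$ is 1-Lipschitz on that closed set, and it extends to a 1-Lipschitz function on $\mathbb R^d$. Hence $\mathbf D(\tilde\pi,\pi)\le(1+\sqrt2)\mathbf D/\ell$. By Theorem 2 and the monotonicity of $x\mapsto x^2\log(e+1/x)$,
$$\mathbf W_2(\mu,\nu)\le\sqrt2\,\mathbf D+\Lambda\,\mathbf W_2(\tilde\pi,\pi)\le\sqrt2\,\mathbf D+100(1+\sqrt2)\,\frac\Lambda\ell\,\mathbf D\sqrt{\log(e+\ell/\mathbf D)}.$$
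Since $\Lambda\ge\ell$ and $\sqrt2+100(1+\sqrt2)<250$, this gives the stated bound. ∎
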